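# A Quadratic Statistical–Computational Gap in Sparse Additive Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how much data a polynomial-time method needs for off-policy evaluation when sparsity is imposed only on the Q-function. Suppose that the Q-function is additive with $s$ nonzero basis coefficients, the features are well conditioned, and the unknown behavior policy overlaps the target policy. Up to logarithmic factors, $s$ transitions are necessary and sufficient to estimate the value function. For polynomial-time methods the exponent of $s$ doubles.

For the upper bound, we select a subsample on which the Bellman matrix has a positive restricted eigenvalue, even if the population matrix is singular. A linear program then attains the sparse regression rate from about $s^2$ transitions. For the lower bound, we show under the $k$-part bipartite planted clique conjecture that $s^{2-\epsilon}$ transitions do not suffice, either for value estimation or for feature screening. This holds for every positive discount factor and any number of trajectories, including one.

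*Key words and phrases:* Computational lower bound, High-dimensional data, Off-policy evaluation, Planted clique, Sparsity.

## 1. INTRODUCTION

Off-policy evaluation (OPE) uses data collected under one policy to estimate the value function of another. When the state has many variables, one hopes that few of them matter and that a convex program can find them. In regression this hope is justified. With a well-conditioned design, the Dantzig selector recovers $s$ coefficients out of $p$ from about $s\log p$ observations, essentially as few as exhaustive search needs (Candès and Tao, 2007; Bickel et al., 2009).

Hao et al. (2021) brought such methods to OPE by assuming a sparse transition model. Zhao, Shi, Qi and Wang (2026) made the more attractive assumption that only the Q-function of the target policy is sparse and additive. They analyzed a Dantzig-type estimator for $n$ trajectories of length $T$, and their bounds depend on the data only through $N=nT$. However, they require a restricted eigenvalue condition on a Bellman matrix, which they interpret as coverage. This condition restricts the dynamics, and it can fail when every state and action is well covered.

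Without it, the usual estimating equations need not identify the Q-function. Perdomo et al. (2023) showed that linear estimators fail when the Bellman matrix is singular, and the sharp analysis of Amortila et al. (2026) assumes invertibility. Tournament methods can avoid this difficulty, but they enumerate the candidate functions (Xie and Jiang, 2021; Jia et al., 2024; see also van der Laan et al., 2026). Occupancy weighting restores stability, but needs an estimate of a density ratio (van der Laan and Kallus, 2025). These results leave open whether a sparse Q-function makes OPE as easy as sparse regression.

In this work, we show that it does so statistically but not computationally. The table summarizes the results, with model constants fixed and logarithmic factors omitted.

| Sample size | Conclusion |
|---|---|
| $N\ll s$ | No method estimates the value function (Proposition 5). |
| $s\ll N\ll s^2$ | Error $\sqrt{s/N}$ is attainable in time $\exp(s^2/N)$ (Theorem 1). Under Conjecture 1, polynomial-time methods fail for $N\le s^{2-\epsilon}$ (Theorem 4). |
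| $N\gg s^2$ | Error $\sqrt{s/N}$ is attainable in polynomial time (Theorem 1). |

The upper bound needs no Bellman eigenvalue condition, no Bellman completeness, and no model for the behavior policy or the density ratio. In the lower bound the reward function is known, and both policies have the same stationary state distribution. Known computational barriers with a linear value function, such as that of Kane et al. (2022), concern the search for an optimal policy. We are not aware of an earlier one for evaluating a given policy.

The results also show that $n$ and $T$ are not interchangeable. In a randomized experiment, one trajectory of length about $s$ can suffice for a polynomial-time method when $s^{2-\epsilon}$ one-step trajectories do not.

Several ingredients come from earlier work. Kolter (2011) proposed reweighting the sample to stabilize off-policy temporal-difference learning, and Li and Jiang (2026) use recursive moment matching for OPE. Our selection rule combines approachability (Blackwell, 1956), online thinning (Dwivedi et al., 2019) and a coupling familiar from smoothed analysis (Haghtalab et al., 2021). Quadratic gaps are known for sparse principal components and canonical correlations (Berthet and Rigollet, 2013; Gao et al., 2017). Our reduction uses the Gaussianization of Ma and Wu (2015) and a form of the rotations of Brennan and Bresler (2020) and Bresler and Jiang (2023). The main new difficulty is to produce a Markov trajectory that satisfies a sparse Bellman equation exactly.

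Section 2 gives the setting and Section 3 the estimator. Sections 4 and 5 state the upper and lower bounds. Proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Off-policy Evaluation

We observe $n$ independent trajectories of $T$ transitions each, and put $N=nT$. In state $X\in\mathbb R^d$, an action $A\in\{0,1\}$ is drawn from an unknown behavior policy $b(\cdot\mid X)$. The reward $R\in[-1,1]$ and next state $X'$ are then drawn from a fixed kernel given $Z=(X,A)$.

The target policy $\pi$ and the discount factor $\gamma\in(0,1)$ are known. The value function $V^\pi$ and Q-function $Q^\pi$ are bounded by $V_{\max}=1/(1-\gamma)$ and satisfy
$$
\mathbb E\{R+\gamma V^\pi(X')-Q^\pi(Z)\mid Z\}=0. \tag{1}
$$
Let $\mu$ be the law of the initial state and $\nu$ that of the initial state-action pair. Let $P^\pi(\cdot\mid z)$ be the law of $(X',A')$ given $Z=z$, where $A'\sim\pi(\cdot\mid X')$.

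### 2.2 The Sparse Additive Model

Let $\Phi(x)$ consist of the constant $1$ and $L$ basis functions of each state variable. With $p=2(dL+1)$, define
$$
\xi(x,a)=\big(\Phi(x)\mathbb I(a=0),\ \Phi(x)\mathbb I(a=1)\big)\in\mathbb R^p .
$$

**Assumption 1 (Sparse additive Q-function).** There is a vector $\beta^*$ with at most $s$ nonzero entries such that $\|Q^\pi-\xi^\top\beta^*\|_\infty\le\eta$.

An additive Q-function with $d_0$ active variables has $s\le 2(d_0L+1)$, and $\eta$ is its approximation error. Write
$$
\bar\xi(x)=\sum_a\pi(a\mid x)\xi(x,a),\qquad \Xi(x)=\sum_a\pi(a\mid x)\xi(x,a)\xi(x,a)^\top .
$$
The design matrix is $\Sigma=\mathbb E\,\xi(Z)\xi(Z)^\top$, and the Bellman matrix is $\Omega=\mathbb E\,\xi(Z)\{\xi(Z)-\gamma\bar\xi(X')\}^\top$. The eigenvalue condition of Zhao et al. (2026) implies that $\Omega$ is positive on a cone of nearly sparse vectors. We make no assumption on $\Omega$.

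### 2.3 Notation

Inequalities between measures hold on every measurable set. The notation $\lesssim$ hides factors that depend only on $\gamma$ and the constants in Assumptions 2–4 below. Let $\mathbb C=\{\delta:\|\delta\|_1\le2\sqrt s\|\delta\|_2\}$. For an integer $k\ge 1$, let
$$
\mathcal N_k=\{w\in(2\sqrt k)^{-1}\mathbb Z^p:\ \|w\|_0\le k,\ \|w\|_2\le1\}.
$$
The underlying integer vectors have $\ell_1$ norm at most $4k$, so $|\mathcal N_k|\le(2p+1)^{4k}$. Also $|\mathcal N_1|=4p+1$.

As usual in average-case reductions, algorithms may perform real arithmetic and draw from explicit univariate densities at unit cost.

## 3. ESTIMATION FROM A BALANCED SUBSAMPLE

### 3.1 Selecting Transitions

For every transition and every $\delta$, the inequality $2ab\le a^2+b^2$ and Jensen's inequality give
$$
2\,\delta^\top\xi(Z)\{\xi(Z)-\gamma\bar\xi(X')\}^\top\delta\ \ge\ \delta^\top\{\xi(Z)\xi(Z)^\top-\gamma^2\,\Xi(X')\}\delta. \tag{2}
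$$
We select transitions at levels $j=0,\dots,J-1$, and give level $j$ the weight $c_j=(1-\gamma^2)\gamma^{2j}$. The aim is to match the current second moments at each level to the next-step second moments at the level below. The right side of (2) then telescopes.

The procedure has a parameter $k$ that controls its running time. The other tuning parameters are specified in Section 4.1.

First keep every $q$th transition of each trajectory, which leaves $N_0=n\lceil T/q\rceil$ transitions. Then, for rounds $t=1,\dots,M$, do the following, always using fresh transitions.

1. Form probabilities on $\mathcal N_k\times\mathcal N_k$ and a score:
$$
p_t(w,w')\propto\exp\Big(\theta\sum_{i<t}w^\top D_iw'\Big),\qquad h_t(z)=\sum_{w,w'}p_t(w,w')\,\{w^\top\xi(z)\}\{w'^\top\xi(z)\}.
$$
2. At level $0$, take one transition. At each level $j=1,\dots,J-1$, take $rW_j$ transitions, find the $r$ with the largest values of $h_t(Z)$, and select one of these uniformly. Break ties by index. Denote the transition at level $j$ by $(Z_{tj},R_{tj},X'_{tj})$, and put $\xi_{tj}=\xi(Z_{tj})$.
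3. Record the discrepancy
$$
D_t=\sum_{j=1}^{J-1}c_j\{\Xi(X'_{t,j-1})-\xi_{tj}\xi_{tj}^\top\}.
$$

A transition is selected before its reward and next state are examined. Hence the selected transitions still satisfy (1).

### 3.2 Regularized Estimation

Define
$$
\widehat\Omega=\frac1M\sum_{t,j}c_j\,\xi_{tj}\{\xi_{tj}-\gamma\bar\xi(X'_{tj})\}^\top,\qquad \widehat\omega=\frac1M\sum_{t,j}c_j\,\xi_{tj}R_{tj}.
$$
The estimator solves the linear program
$$
\widehat\beta\in\arg\min\{\|\beta\|_1:\ \|\widehat\omega-\widehat\Omega\beta\|_\infty\le\lambda\}, \tag{3}
$$
and $\widehat V(x)=\bar\xi(x)^\top\widehat\beta$. Selection takes $Np^{O(k)}$ operations, and $O(Np^2)$ when $k=1$.

## 4. FINITE-SAMPLE ERROR BOUNDS

### 4.1 Technical Conditions

**Assumption 2 (Overlap).** There is an integer $C$ with $\pi(a\mid x)\le Cb(a\mid x)$ for all $x,a$.

**Assumption 3 (Design).** There are $\kappa\in(0,1]$ and $B\ge1$ such that $\Sigma\succeq\kappa I$, the diagonal entries of $\Sigma$ are at most one, and $\mathbb E_\nu\exp\{(w^\top\xi)^2/B^2\}\le2$ for every unit vector $w$.

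**Assumption 4 (Sampling).** Under the behavior policy the state process is stationary, and its $\beta$-mixing coefficient at lag $i$ is at most $C_0\varrho^i$, where $C_0\ge1$ and $0<\varrho<1$.

Let $C_*\in\mathbb N\cup\{\infty\}$ satisfy $P^\pi(\cdot\mid z)\le C_*\nu$ for all $z$. A finite $C_*$ is the coverage condition of Xie and Jiang (2021), restricted to $\pi$. It improves our constants but is not required. Stationarity and overlap give $\nu P^\pi\le C\nu$. Therefore, for any probability measure $\nu'$ and any $a\ge1$,
$$
\nu'\le a\nu\quad\Longrightarrow\quad\nu'P^\pi\le\min(Ca,C_*)\,\nu. \tag{4}
$$

Set $W_0=1$ and $W_j=2\min(CW_{j-1},C_*)$. This sequence is nondecreasing and $W_j\le(2C)^j$. Let $J$ be the least positive integer such that
$$
\gamma^{2J}B^2\log W_J\le\kappa/2. \tag{5}
$$
Put $W=W_J$ and $\Lambda=2B^2\log_2(2W)$. For a confidence parameter $\alpha\in(0,1/5)$, set
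$$
q=1+\Big\lceil\frac{\log(C_0N/\alpha)}{\log(1/\varrho)}\Big\rceil,\qquad r=\lceil12\log N\rceil,\qquad M=\Big\lfloor\frac{N_0}{rJW}\Big\rfloor,\qquad \ell=\log\frac{|\mathcal N_k|^2}{\alpha},
$$
$$
\theta=\frac1\Lambda\sqrt{\frac\ell M},\qquad \lambda=\sqrt W\Big\{2V_{\max}\sqrt{\frac{\log(2p/\alpha)}M}+3\eta\Big\}.
$$

### 4.2 Error Bounds for the Coefficients and the Value Function

**Theorem 1.** Suppose that Assumptions 1–4 hold, that $1\le k\le s$, and that
$$
M\ge\ell\,\Big\{\frac{720\,\Lambda s}{(1-\gamma)\kappa k}\Big\}^2. \tag{6}
$$
Then, with probability at least $1-5\alpha$,
$$
\|\widehat\beta-\beta^*\|_2\le\frac{32\sqrt s\,\lambda}{(1-\gamma)\kappa},\qquad
\|\widehat V-V^\pi\|_{L_2(\mu)}\le\sqrt{C\|\Sigma\|_2}\;\|\widehat\beta-\beta^*\|_2+\eta .
$$

Take $\alpha=1/(Np)$ and fix the model constants. The theorem then says that
$$
N\gtrsim\frac{s^2}k\log^3(Np)\quad\Longrightarrow\quad\|\widehat V-V^\pi\|_{L_2(\mu)}\lesssim\sqrt{\frac{s\log^3(Np)}N}+\sqrt s\,\eta, \tag{7}
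$$
for any $n$ and $T$. With $k=1$ the method runs in polynomial time and needs about $s^2$ transitions. With $k=s$ it needs about $s$.

**Remark 1 (Constants).** If $C_*$ is finite, then $W\le2C_*$, and the bounds are polynomial in $C$, $C_*$, $B$, $1/\kappa$ and $1/(1-\gamma)$. Otherwise $W$ can be exponential in $1/(1-\gamma)$, but it still does not involve $s$, $d$ or $N$.

**Remark 2 (Splines).** Suppose that $\mu$ has a density on $[0,1]^d$ bounded above and below, that $b$ is bounded below, and that $C_*$ is bounded. Use a suitably scaled orthonormal basis of the centered splines in each variable. Then $\kappa\asymp1$, and $B\lesssim\sqrt L$ by Hoeffding's inequality. For $k=1$, up to logarithms, (6) becomes $N\gtrsim d_0^2L^4$ and the stochastic error is $\sqrt{d_0L/N}$. These match the coefficient rate of Zhao et al. (2026) and the sample size used in its proof, without their eigenvalue condition.

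**Remark 3 (Role of the eigenvalue condition).** Suppose that $\delta^\top\Omega\delta\gtrsim\|\delta\|_2^2$ on $\mathbb C$, as happens on-policy and when $\gamma=0$. Then no selection is needed. Lemmas A.2 and A.3, with $k=s$ used only in the analysis, transfer this bound to the sample, and the linear program succeeds with about $s$ transitions. In view of Theorem 4, the eigenvalue condition is a computational assumption: it saves polynomial-time methods a factor of $s$ in sample size.

### 4.3 A Known Behavior Policy

If $b$ is known and the trajectories are not too short, importance weighting turns OPE into regression. We record this standard observation for comparison with Theorem 4(iii).

**Proposition 2.** Suppose that Assumptions 1–4 hold with $\eta=0$, and that $b$ and $s$ are known. There is a constant $c$, depending only on the model constants, with the following property. If $0<\varepsilon\le1/2$, $T\ge c\log(1/\varepsilon)$ and $N\ge\varepsilon^{-c}s\log^2(Np)$, then a polynomial-time estimator satisfies $\mathbb E\|\widehat V-V^\pi\|^2_{L_2(\mu)}\lesssim\varepsilon^2$.

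## 5. COMPUTATIONAL LOWER BOUNDS

### 5.1 A Family of Decision Processes

Fix $\gamma\in(0,1)$. Let $U$ be standard normal, and define
$$
f(u)=\tfrac12\sin u,\qquad g(u)=\tfrac14\sin(120u/\gamma),\qquad m=\mathbb E\,Uf(U)=\tfrac12e^{-1/2},\qquad\psi(u)=u-\gamma m\,g(u).
$$
Lemma C.1 provides an even trigonometric polynomial $b$, with $0<b_{\min}\le b\le1/2$, such that
$$
\mathbb E\{b(U)\psi(U)U\}=0,\qquad\mathbb E\{b(U)\psi(U)f(U)\}=0. \tag{8}
$$
Let $\tau\in(0,1/4]$ be the constant of Lemma C.2. Both $b$ and $\tau$ depend only on $\gamma$.

For large $s$, put $d=s^3$, $s'=s-2$ and $K=4\sqrt{\log s}$. Let $U_K$ be $U$ conditioned on $|U|\le K$, and set
$$
m_K=\mathbb E\,U_Kf(U_K),\qquad\rho(u)=\frac{u-\gamma m_Kg(u)}{5K}.
$$

The state is $(x,y)\in\mathbb R^{d-1}\times\{-1,1\}$, and the reward is $y$. The target policy always takes action $1$. We use $L=1$, with each variable as its own basis function.

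For $S\subset\{1,\dots,d-1\}$ of size $s'$, let $v=\mathbf 1_S/\sqrt{s'}$ and $u=\tau v^\top x$. Let $\mu_S$ be the law under which $u\sim U_K$, the projection of $x$ on $v^\perp$ is standard normal, $y$ is uniform, and these three are independent. The model $\mathcal M_S$ has initial law $\mu_S$, behavior policy $b(1\mid x,y)=b(u)$, and transitions
$$
P(dx',dy'\mid x,y,a)=\big[1+a\{\rho(u)y'+g(u)f(u')\}\big]\,\mu_S(dx',dy'). \tag{9}
$$

In the null model $\mathcal M_0$, all states and actions are independent. There $x$ is standard normal, $y$ is uniform, and action $1$ has probability $\bar b=\mathbb E\,b(U)$.

**Proposition 3.** For large $s$, these models satisfy Assumptions 1–4 with $\eta=0$. All the constants, including a finite $C_*$, depend only on $\gamma$. In each model $\mu$ is invariant under both policies, and $\mu/2\le P(\cdot\mid z)\le3\mu/2$. Moreover,
$$
Q^\pi(x,y,a)=y\ \text{ in }\mathcal M_0,\qquad Q^\pi(x,y,a)=y+\frac{\gamma au}{5K}\ \text{ in }\mathcal M_S .
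$$

### 5.2 Value Estimation and Feature Screening

Consider a binary matrix with $d'$ columns and $k_1$ blocks of $k_2$ rows each. Under the null hypothesis its entries are independent fair bits. Under the alternative, we also choose one row uniformly from each block and a uniform set $S$ of $s'$ columns, and set the entries at their intersections to one. We use the following form of the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020).

**Conjecture 1.** Suppose that $k_1=o(k_2)$, that $s'=o(\sqrt{d'})$, and that the numbers of rows and columns are polynomially related. Then no randomized polynomial-time test has type I and type II errors summing to at most $1/3$ for all large sizes.

We do not restrict the form of a value estimator. It receives the data and an independent state $X\sim\mu$, and returns a number $\widehat V(X)$.

**Theorem 4.** Assume Conjecture 1 and fix $\gamma,\epsilon\in(0,1)$. Let $n$ and $T$ be any efficiently computable functions of $s$ with $nT\le s^{2-\epsilon}$. Then no randomized polynomial-time algorithm achieves any of the following for all large $s$.

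(i) In $\mathcal M_0$ and in every $\mathcal M_S$,
$$
\mathbb E|\widehat V(X)-V^\pi(X)|\le\frac{\gamma}{4000\sqrt{\log s}} .
$$

(ii) In every $\mathcal M_S$, with probability at least $3/4$, it returns a set of at most $s^{2-\epsilon}$ variables containing at least half of $S$.

(iii) It achieves (i) or (ii) from the following randomized experiment in the same environments. Here $T=1$, each action has the known probability $1/2$, and the initial state has density proportional to $b(1\mid\cdot)$ with respect to $\mu$.

The error in (i) has the same order as the entire unknown part of $V^\pi$. By contrast, at $N\asymp s^{2-\epsilon}$, Theorem 1 with $k=s$ has error $s^{-(1-\epsilon)/2}$ up to logarithms. The coefficients on $S$ are of order $(s\log s)^{-1/2}$, so thresholding that estimator also recovers all but $o(s)$ elements of $S$, with $o(s)$ false selections.

**Remark 4 (Long and short trajectories).** If the experiment in (iii) is continued, it is stationary from time one, because $b$ is even while $\rho$ and $g$ are odd. By Proposition 2, one trajectory of length $s(\log s)^{O(1)}$ then achieves (i) in polynomial time. Thus $nT$ alone does not determine what an efficient method can do.

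**Remark 5 (Scope).** Theorems 1 and 4 identify the exponent of $s$ for a fixed basis size. They do not identify the best dependence on $L$ or on the horizon. Theorem 4 concerns the value function and its active variables. It says nothing about the average $\mathbb E_\mu V^\pi$, which is zero throughout the family.

### 5.3 Unconditional Lower Bounds

**Proposition 5.** Let $S$ be uniform, include the query state in the data, and suppose $N\le s^2/4$. There are a constant $c>0$ and laws $\mathbb P_0,\mathbb P_1$, within total variation $o(1)$ of the data laws under $\mathcal M_0$ and $\mathcal M_S$, such that
$$
|\mathbb E_1F-\mathbb E_0F|\le o(1)\,(\mathbb E_0F^2)^{1/2}.
$$
This holds uniformly over polynomials $F$ in the continuous state variables of degree at most $cs^2/(N\log^3s)$, whose coefficients may be arbitrary functions of the actions and signs $y$. If $N\le cs/\log^3s$, it holds for all $F\in L_2(\mathbb P_0)$, and no estimator achieves Theorem 4(i).

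Polynomials of degree $D$ are a standard proxy for algorithms with running time about $e^D$ (Kunisky et al., 2019). Proposition 5 is therefore evidence that the whole trade-off in (7) is sharp. The same trade-off occurs for sparse principal components (Ding et al., 2024).

## Appendix A. Additional Technical Details

**Lemma A.1.** Let $2\le W'\le N$ be an integer, and let $\nu'\le(W'/2)\nu$ be a probability measure. Draw $rW'$ independent points from $\nu$, and let $Z^\star$ be uniform among the $r$ points with the largest values of $h\in L_2(\nu)$. Then the law of $Z^\star$ is at most $W'\nu$, and
$$
\mathbb E_{\nu'}h\le\mathbb E\,h(Z^\star)+2\|h\|_{L_2(\nu)}/N .
$$

*Proof.* Given the draws, each is selected with probability at most $1/r$. This gives the first claim.

For the second, mark each draw $z$ independently with probability $(2/W')(d\nu'/d\nu)(z)$. The number of marks is binomial with mean $2r$. By the Chernoff bound, the event $\mathcal E$ that there are at least $r$ marks fails with probability $\pi_0\le e^{-r/4}\le N^{-3}$.

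Given the set of marked indices, the marked points have law $\nu'$. On $\mathcal E$, the average of the $r$ largest values of $h$ is at least its average over the first $r$ marked points. Hence $\mathbb E\{h(Z^\star)\mathbb I_{\mathcal E}\}\ge(1-\pi_0)\mathbb E_{\nu'}h$. By the Cauchy–Schwarz inequality, each of $|\mathbb E\{h(Z^\star)\mathbb I_{\mathcal E^c}\}|$ and $\pi_0|\mathbb E_{\nu'}h|$ is at most $\sqrt{W'\pi_0}\,\|h\|_{L_2(\nu)}\le\|h\|_{L_2(\nu)}/N$. ∎

Call a random variable $Y$ *admissible* if $|Y|\le\sum_ia_iY_i$, where $a_i\ge0$ and $\sum_ia_i\le2$. Here each $Y_i$ equals $\{w_i^\top\xi(Z_i)\}^2$ or a conditional expectation of it, with $\|w_i\|_2\le1$ and with the law of $Z_i$ at most $W\nu$.

**Lemma A.2.** If $Y$ is admissible and $0\le\theta\le1/\Lambda$, then
$$
\mathbb Ee^{\theta Y}\le1+\theta\,\mathbb EY+\theta^2\Lambda^2 .
$$
If $M\ge\ell$ and $Y^{(1)},\dots,Y^{(M)}$ are adapted and admissible given the past, then
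$$
\mathbb P\Big[\sum_t\{Y^{(t)}-\mathbb E_{t-1}Y^{(t)}\}>2\Lambda\sqrt{M\ell}\Big]\le e^{-\ell}.
$$

*Proof.* Assumption 3 and convexity give $\mathbb E\exp\{|Y|/(2B^2)\}\le2W$. Jensen's inequality then gives $\mathbb Ee^{|Y|/\Lambda}\le2$. Comparing power series,
$$
e^{\theta Y}\le1+\theta Y+\theta^2\Lambda^2(e^{|Y|/\Lambda}-1),
$$
which proves the first claim. It follows that $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2\Lambda^2}$. The second claim is the Chernoff bound with $\theta=\Lambda^{-1}\sqrt{\ell/M}$. ∎

**Lemma A.3.** Suppose that $k\le s$ and $w^\top Ew'\le\varepsilon$ for all $w,w'\in\mathcal N_k$. Then $\delta^\top E\delta\le36(s/k)\varepsilon\|\delta\|_2^2$ for all $\delta\in\mathbb C$.

*Proof.* Rounding a $k$-sparse vector of norm at most one toward zero gives a point of $\mathcal N_k$ and a $k$-sparse remainder of norm at most $1/2$. By iteration, the vector equals $\sum_{i\ge0}2^{-i}w_i$ with $w_i\in\mathcal N_k$.

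Sort the entries of $\delta$ by magnitude and split them into groups of $k$. The Euclidean norms of the groups sum to at most $\|\delta\|_2+\|\delta\|_1/\sqrt k\le3\sqrt{s/k}\,\|\delta\|_2$. Thus $\delta$ is a nonnegative combination of points of $\mathcal N_k$ with total weight at most $6\sqrt{s/k}\,\|\delta\|_2$. Expanding the quadratic form proves the claim. ∎

**Lemma A.4.** Suppose that the retained transitions are independent and that (6) holds. With probability at least $1-2\alpha$,
$$
\delta^\top\widehat\Omega\delta\ge\tfrac18(1-\gamma)\kappa\|\delta\|_2^2\qquad\text{for all }\delta\in\mathbb C .
$$

*Proof.* Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ rounds. Conditionally on these rounds, the law of $Z_{tj}$ is at most $W_j\nu$. For $1\le j\le J$, let $\nu_{tj}$ be the conditional law of $X'_{t,j-1}$ together with an action drawn from $\pi$. By (4), $\nu_{tj}\le(W_j/2)\nu$.

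Assumption 3 gives $\mathbb E_\nu(w^\top\xi)^4\le2B^4$ for $\|w\|_2\le1$, so $\|h_t\|_{L_2(\nu)}\le\sqrt2B^2$. By Lemma A.1,
$$
\sum_{w,w'}p_t(w,w')\,\mathbb E_{t-1}(w^\top D_tw')=\sum_{j=1}^{J-1}c_j\{\mathbb E_{\nu_{tj}}h_t-\mathbb E_{t-1}h_t(Z_{tj})\}\le\frac\Lambda N .
$$
Consider the potential $\Psi_t=\sum_{w,w'}\exp(\theta\sum_{i\le t}w^\top D_iw')$. Each $w^\top D_tw'$ is conditionally admissible, so Lemma A.2 gives
$$
\mathbb E_{t-1}\Psi_t\le(1+\theta\Lambda/N+\theta^2\Lambda^2)\Psi_{t-1}.
$$
Hence $\mathbb E\Psi_M\le|\mathcal N_k|^2e^{\theta\Lambda+\ell}$. By Markov's inequality, with probability at least $1-\alpha$,
$$
\max_{w,w'}\sum_tw^\top D_tw'\le2\ell/\theta+\Lambda\le3\Lambda\sqrt{M\ell}. \tag{10}
$$

Next put $F_t=c_0\,\xi_{t0}\xi_{t0}^\top-c_J\,\Xi(X'_{t,J-1})$. Since $\gamma^2c_j=c_{j+1}$, summing (2) gives
$$
2\,\delta^\top\widehat\Omega\delta\ge\frac1M\sum_t\delta^\top(F_t-D_t)\delta. \tag{11}
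$$
For a unit vector $w$, Jensen's inequality gives
$$
\mathbb E_{\nu_{tJ}}(w^\top\xi)^2\le B^2\log\mathbb E_{\nu_{tJ}}e^{(w^\top\xi)^2/B^2}\le B^2\log W_J .
$$
By (5), it follows that $\mathbb E_{t-1}F_t\succeq\frac12(1-\gamma)\kappa I$.

Let $E=M^{-1}\sum_t(D_t+\mathbb E_{t-1}F_t-F_t)$. Apply Lemma A.2 to $-w^\top F_tw'$, take a union bound, and use (10). With probability at least $1-2\alpha$, we obtain $w^\top Ew'\le5\Lambda\sqrt{\ell/M}$ for all $w,w'\in\mathcal N_k$. By (11) and Lemma A.3, for $\delta\in\mathbb C$,
$$
2\,\delta^\top\widehat\Omega\delta\ge\Big\{\frac{(1-\gamma)\kappa}2-180\,\Lambda\,\frac sk\sqrt{\frac\ell M}\Big\}\|\delta\|_2^2 .
$$
Condition (6) completes the proof. ∎

## Appendix B. Proofs of Results in Section 4

### B.1 Proof of Theorem 1

By the Markov property and Assumption 4, the law of the retained transitions is within total variation $N_0C_0\varrho^{q-1}\le\alpha$ of the product law. We may therefore treat them as independent, at a cost of $\alpha$ in probability.

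Write $\xi_{tj,i}$ for the $i$th coordinate of $\xi_{tj}$. The variable $\sum_jc_j\xi_{tj,i}^2$ is conditionally admissible, with conditional mean at most $W$. By Lemma A.2 and (6), with probability at least $1-\alpha$,
$$
\sum_{t,j}c_j\xi_{tj,i}^2\le2MW\qquad\text{for all }i. \tag{12}
$$

The residual at $\beta^*$ can be written as
$$
R_{tj}-\{\xi_{tj}-\gamma\bar\xi(X'_{tj})\}^\top\beta^*=\varepsilon_{tj}+e_{tj},
$$
where $\varepsilon_{tj}=R_{tj}+\gamma V^\pi(X'_{tj})-Q^\pi(Z_{tj})$ and $|e_{tj}|\le2\eta$.

Order the pairs $(t,j)$ lexicographically, and reveal each selection before its reward and next state. By (1), $\varepsilon_{tj}$ has conditional mean zero. It lies in an interval of length $2V_{\max}$. By Hoeffding's lemma, for every real $a$,
$$
\mathbb E\exp\Big(a\sum_{t,j}c_j\xi_{tj,i}\varepsilon_{tj}-\tfrac12a^2V_{\max}^2\sum_{t,j}c_j^2\xi_{tj,i}^2\Big)\le1 .
$$
Since $c_j^2\le c_j$, the probability that (12) holds while
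$$
\Big|\sum_{t,j}c_j\xi_{tj,i}\varepsilon_{tj}\Big|>2V_{\max}\sqrt{MW\log(2p/\alpha)}
$$
for some $i$ is at most $\alpha$. On (12), the Cauchy–Schwarz inequality also gives $M^{-1}|\sum_{t,j}c_j\xi_{tj,i}e_{tj}|\le3\eta\sqrt W$.

Thus, with probability at least $1-5\alpha$, $\beta^*$ is feasible in (3) and the conclusion of Lemma A.4 holds. On this event let $\delta=\widehat\beta-\beta^*$. Since $\|\widehat\beta\|_1\le\|\beta^*\|_1$, at least half of the $\ell_1$ norm of $\delta$ lies on the support of $\beta^*$. Hence $\delta\in\mathbb C$. Also $\|\widehat\Omega\delta\|_\infty\le2\lambda$, so
$$
\tfrac18(1-\gamma)\kappa\|\delta\|_2^2\le\delta^\top\widehat\Omega\delta\le2\lambda\|\delta\|_1\le4\lambda\sqrt s\,\|\delta\|_2 .
$$
This is the first bound. The second follows from $|V^\pi-\bar\xi^\top\beta^*|\le\eta$ and $\mathbb E_\mu(\bar\xi^\top\delta)^2\le C\delta^\top\Sigma\delta$. ∎

### B.2 Proof of Proposition 2

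Let $T_0=\lceil V_{\max}\log(V_{\max}/\varepsilon)\rceil$. On a window of $T_0$ transitions define
$$
Y=\sum_{t<T_0}\gamma^tR_t\prod_{i=1}^t\frac{\pi(A_i\mid X_i)}{b(A_i\mid X_i)},\qquad \bar Q(z)=\mathbb E(Y\mid Z_0=z).
$$
Then $|Y|\le C^{T_0}V_{\max}$, $|\bar Q|\le V_{\max}$ and $|\bar Q-Q^\pi|\le\varepsilon$. Leaving gaps of order $\log N$ gives $N_1\gtrsim N/(T_0+\log N)$ windows that are independent up to total variation $1/N$.

Let $\operatorname{clip}$ denote projection onto $[-V_{\max},V_{\max}]$. Minimize the empirical mean of the convex loss
$$
\int_0^{\xi(Z_0)^\top\beta}\{\operatorname{clip}(a)-Y\}\,da
$$
over $\|\beta\|_1\le V_{\max}\sqrt{s/\kappa}$. This ball contains $\beta^*$. The excess risk of a function $h$ over $\bar Q$ lies between $\frac12\mathbb E\{\operatorname{clip}(h)-\bar Q\}^2$ and $\frac12\mathbb E(h-\bar Q)^2$. The loss is $2C^{T_0}V_{\max}$-Lipschitz in the prediction. Symmetrization and the contraction inequality therefore give
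$$
\mathbb E\|\operatorname{clip}(\xi^\top\widehat\beta)-Q^\pi\|_{L_2(\nu)}^2\lesssim\varepsilon^2+C^{T_0}\sqrt{s\log p/N_1}+1/N .
$$
Since $C^{T_0}=\varepsilon^{-O(1)}$, the right side is $O(\varepsilon^2)$ for large $c$. Averaging the clipped estimate over $\pi$ and using Assumption 2 completes the proof. ∎

## Appendix C. Proofs of Results in Section 5

### C.1 The Behavior Policy and Proof of Proposition 3

A trigonometric polynomial here means a finite sum of sines and cosines with real frequencies.

**Lemma C.1.** There is an even trigonometric polynomial $b$ with $\inf b>0$ and $b\le1/2$ that satisfies (8).

*Proof.* As $b$ ranges over even trigonometric polynomials with $\inf b>0$, the pair of expectations in (8) ranges over a convex subset of $\mathbb R^2$. Suppose that this set omits the origin. Then there is $(a_1,a_2)\ne0$ such that $\mathbb E\,b(U)\phi(U)\ge0$ for all such $b$, where $\phi(u)=\psi(u)\{a_1u+a_2f(u)\}$.

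Every even, nonnegative, continuous function of compact support is a bounded pointwise limit of such polynomials. To see this, periodize it with a growing period, take Fejér means, and add a vanishing positive constant. Since $\phi$ is even and continuous, it follows that $\phi\ge0$ everywhere.

At the points $u_i=(2i-1)\pi\gamma/240$, for $i=1,2,3$, the signs of $\psi$ are $-,+,-$, because $u_3<\gamma m/4$. Hence $a_1+a_2f(u)/u$ is nonpositive, nonnegative and nonpositive at these points. But on $(0,1)$ this function is either strictly monotone or a nonzero constant, a contradiction. Rescaling a solution gives $b\le1/2$. ∎

*Proof of Proposition 3.* The claims for $\mathcal M_0$ are immediate, so consider $\mathcal M_S$.

On $|u|\le K$ we have $|\rho|\le1/4$ and $|g(u)f(u')|\le1/8$. Both $y'$ and $f(u')$ have mean zero under $\mu_S$. So (9) is a probability kernel between $\mu_S/2$ and $3\mu_S/2$. Since $\rho$ and $g$ are odd and $b$ is even, $\mu_S$ is invariant under both policies. The lower bound on the kernel gives Assumption 4 with $C_0=1$ and $\varrho=1/2$. Assumption 2 holds with $C=\lceil1/b_{\min}\rceil$, and we may take $C_*=2C$.

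The vector $(1,x,y)$ is sub-Gaussian with constant $O(1/\tau)$, and its second moment matrix is at least $I$. Hence $B=O(1/\tau)$ and $\Sigma\succeq b_{\min}I$. The diagonal entries of $\Sigma$ are at most $(1-b_{\min})\{1+1/(\tau^2s')\}\le1$ for large $s$.

Finally, let $V(x,y)=y+\gamma u/(5K)$. By (9),
$$
\mathbb E\{V(x',y')\mid x,y,a\}=a\Big\{\rho(u)+\frac{\gamma m_Kg(u)}{5K}\Big\}=\frac{au}{5K}.
$$
Thus the bounded function $y+\gamma au/(5K)$ solves the Bellman equation and equals $Q^\pi$. It has $s'+2=s$ nonzero coefficients. ∎

### C.2 A Gaussian Representation of the Trajectories

Consider independent trajectories with $N'\le s^2$ time points in total, indexed by $t$. Let $\mathcal O$ be the collection of all signs $y_t$ and actions $A_t$. Cut the time points into *segments* after each action $0$ and at the end of each trajectory.

The next lemma says that the hidden direction has conditional mean zero given all the rewards and actions. It is a trajectory analogue of the condition that makes single-index models hard in Damian et al. (2024).

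**Lemma C.2.** There is $\tau\in(0,1/4]$, depending only on $\gamma$, such that for large $s$ there is a joint law of $\mathcal O$ and $\zeta\in[-K,K]^{N'}$ with the following properties. This law does not depend on $S$.

(a) The law of $\mathcal O$ is its law under $\mathcal M_0$.

(b) Given $\mathcal O$, the restrictions of $\zeta$ to the segments are independent, have mean zero, and can be sampled in polynomial time.

(c) Put $x_t=\tau^{-1}\zeta_tv+\Gamma_t$, with independent $\Gamma_t\sim N(0,I_{d-1})$. The law of $(\mathcal O,(x_t)_t)$ is within total variation $O(s^{-3})$ of its law under $\mathcal M_S$.

*Proof.* **Step 1: hidden signs.** The model $\mathcal M_S$ can be generated as follows. Start with independent uniform signs $y_0,\sigma_0$. Given $\sigma_t=\sigma$, draw $u_t$ with density $1+\sigma f(u)$ relative to the law of $U_K$. Draw $A_t=a$ with probability $b_a(u_t)$, where $b_1=b$ and $b_0=1-b$. Then draw $(y_{t+1},\sigma_{t+1})=(y',\sigma')$ with probability
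$$
\tfrac14\big[1+a\{y'\rho(u_t)+\sigma'g(u_t)\}\big].
$$
Summing over $\sigma'$ recovers (9). The components of the $x_t$ in $v^\perp$ are independent noise.

For a label $\iota=(\sigma,a,y',\sigma')$, define
$$
G_\iota(u)=\tfrac14\{1+\sigma f(u)\}\,b_a(u)\Big[1+a\Big\{\frac{y'\psi(u)}{5K}+\sigma'g(u)\Big\}\Big].
$$
Let $\varphi$ be the standard normal density. Since $e^{-K^2/2}=s^{-8}$, the one-step kernel from $\sigma$ to $(u,a,y',\sigma')$ is within total variation $O(s^{-5})$ of the signed kernel $\varphi(u)G_\iota(u)$.

The functions $f,g,\psi$ are odd and $b$ is even. Together with (8), this gives
$$
\mathbb E\,G_\iota(U)=\tfrac14\{\mathbb Eb_a+a\sigma\sigma'\,\mathbb E(bfg)\}, \tag{13}
$$
$$
\mathbb E\,UG_\iota(U)=\tfrac14\{\sigma\,\mathbb E(Ub_af)+a\sigma'\,\mathbb E(Ubg)\}, \tag{14}
$$
where all functions are evaluated at $U$. The quantities (13) are bounded away from zero, and they sum to one over $(a,y',\sigma')$. Let $m_\iota$ be the ratio of (14) to (13). It changes sign when $(\sigma,\sigma')$ is replaced by $(-\sigma,-\sigma')$.

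**Step 2: deconvolution.** Put $\chi=1-\tau^2$ and $\tau'=\tau/\sqrt\chi$. Each $G_\iota$ is a linear combination of functions $e^{i\omega u}$ and $(u/K)e^{i\omega u}$. The frequencies belong to a fixed finite set, and the coefficients are bounded uniformly in $K\ge1$. Define the real function $\widetilde G_\iota(u)=\mathbb E\,G_\iota(u+i\tau'U)$. This operation acts by
$$
e^{i\omega u}\mapsto e^{\omega^2\tau'^2/2}e^{i\omega u},\qquad ue^{i\omega u}\mapsto e^{\omega^2\tau'^2/2}(u-i\omega\tau'^2)e^{i\omega u}.
$$
It follows that
$$
\mathbb E\,\widetilde G_\iota(u+\tau'U)=G_\iota(u),\qquad|\widetilde G_\iota(u)-G_\iota(u)|\le c\tau^2(1+|u|/K),
$$
where $c$ depends only on $\gamma$. On $[-K,K]$ we have $G_\iota\ge b_{\min}/16$. Fix $\tau$ so small that every $\widetilde G_\iota$ is positive there.

If $\zeta\sim N(0,\chi)$ and $u=\zeta+\tau U$, then $u$ is standard normal and $\zeta/\chi$ given $u$ is $N(u,\tau'^2)$. Therefore the signed measure
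$$
\widetilde G_\iota(\zeta/\chi)\,N(0,\chi)(d\zeta),
$$
convolved with $N(0,\tau^2)$, has density $\varphi G_\iota$. In particular, its mass is (13) and its first moment is (14).

Restrict this measure to $|\zeta|\le\chi K$, where it is positive, and normalize it. The discarded part has total variation and absolute first moment $O(s^{-5})$. Translate the result by $O(s^{-5})$ so that its mean is exactly $m_\iota$. We obtain a probability law $\Pi_\iota$ on $[-K,K]$. Its convolution with $N(0,\tau^2)$ is within total variation $O(s^{-5})$ of $\varphi G_\iota/\mathbb EG_\iota(U)$.

**Step 3: the joint law.** Generate the labels $\iota_t$ with transition probabilities (13). Given the labels, draw $\zeta_t\sim\Pi_{\iota_t}$ independently. With $u_t=\zeta_t+\tau v^\top\Gamma_t$, the one-step kernel is within $O(s^{-5})$ of that in Step 1. Summing over the time points proves (c).

By (13), the pairs $(A_t,y_{t+1})$ are independent and have their null law. This proves (a).

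Given $\mathcal O$, the signs $\sigma_t$ form a Markov chain with uniform start and transition probabilities
$$
\tfrac12\{1+A_t\sigma\sigma'\,\mathbb E(bfg)/\bar b\}.
$$
This chain is easy to sample, and its law is invariant under a global sign change. Since $m_\iota$ is odd under that change, $\mathbb E(\zeta_t\mid\mathcal O)=0$. When $A_t=0$, the sign $\sigma_{t+1}$ is fresh and $\Pi_{\iota_t}$ does not depend on it. So the segments are independent, which proves (b). ∎

Call $\mathcal O$ *regular* if every segment has length at most $4\log_2s$. Since $\bar b\le1/2$, this has probability $1-o(1)$.

### C.3 Proof of Theorem 4

Take the testing problem of Conjecture 1 with $d'=d-1$, $k_1=\lfloor s^{1-\epsilon/2}\rfloor$ and $k_2=\lfloor s^{1-\epsilon/4}\rfloor$. These parameters satisfy its conditions.

We first map the binary matrix to trajectories of any prescribed lengths, with $N'=O(s^{2-\epsilon})$ time points in total. Up to total variation $o(1)$, the output will follow $\mathcal M_0$ under the null and $\mathcal M_S$ under the alternative.

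**Step 1: Gaussianization.** Let $\Delta=1/\log s$. Let $q_1$ be the $N(\Delta,1)$ density conditioned on the event that its likelihood ratio to $\varphi$ is at most $3/2$. This event has probability at least $1-\exp(-c\log^2s)$. Thus $q_1\le2\varphi$ for large $s$, and $q_0=2\varphi-q_1$ is a density.

Replace each bit $i$ by an independent draw from $q_i$. A fair bit becomes exactly standard normal. Under the null, the $i$th block is now a standard Gaussian matrix $Y_i$. Under the alternative, up to a joint error $o(1)$ in total variation,
$$
Y_i=\Delta\sqrt{s'}\;e_{j_i}v^\top+\text{standard Gaussian matrix},
$$
where $j_i$ is the planted row of the block and $e_j$ is a coordinate vector.

**Step 2: spreading the planted rows over time.** Draw $\mathcal O$ from its null law, and abort if it is not regular. Group consecutive segments greedily into batches of at most $k_2$ time points. There are at most $2N'/k_2+1\le k_1$ batches for large $s$.

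For batch $i$, form a matrix $\mathsf Z_i$ with $k_2$ columns. The columns are independent copies, given $\mathcal O$, of the restriction of $\zeta$ to the batch.

For unit vectors $a$ and $a'$, Lemma C.2(b) shows that $a^\top\mathsf Z_ia'$ is a sum of independent centered terms, one for each column and segment. The squares of their bounds sum to at most $4K^2\log_2s$. Hoeffding's inequality and a union bound over $1/4$-nets of the two unit spheres give $\|\mathsf Z_i\|_2\lesssim\sqrt{k_2}\log s$, with probability at least $1-e^{-k_2}$. Hence, with probability $1-o(1)$, all the matrices
$$
H_i=\frac{\mathsf Z_i}{\tau\Delta\sqrt{s'}}
$$
have norm $O(s^{-\epsilon/8}\log^2s)$. Abort if any has norm greater than one.

Otherwise, let the states $x_t$ in batch $i$ be the rows of
$$
H_iY_i+(I-H_iH_i^\top)^{1/2}Y_i',
$$
where $Y_i'$ is a fresh standard Gaussian matrix. Condition on $\mathcal O$, the matrices $\mathsf Z_i$, and the planted rows and columns. Under the null the displayed matrix is standard Gaussian. Under the alternative it equals $\tau^{-1}(\mathsf Z_ie_{j_i})v^\top$ plus a standard Gaussian matrix. The noise is independent across batches.

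The indices $j_i$ are independent of the matrices $\mathsf Z_i$. So the concatenation of the columns $\mathsf Z_ie_{j_i}$ has exactly the conditional law of $\zeta$ given $\mathcal O$. Aborting has probability $o(1)$, and Lemma C.2 shows that the map has the required property.

**Step 3: proof of (i).** Suppose that an algorithm achieves (i). Generate $n$ trajectories of length $T$ and one further independent state $X=(x,y)$. Put $t_0=\gamma/(100K)$, and reject the null if $|\widehat V(X)-y|>t_0$.

The risk in (i) equals $t_0/10$, so in each model $|\widehat V(X)-V^\pi(X)|\le t_0$ with probability at least $0.9$. In $\mathcal M_0$ we have $V^\pi(X)=y$. In $\mathcal M_S$ we have $|V^\pi(X)-y|>2t_0$ unless $|u|\le0.1$, an event of probability below $0.09$. The two errors of the test sum to at most $0.29+o(1)$. This contradicts Conjecture 1.

**Step 4: proof of (ii).** Generate the data and $N_1=\lceil s^{2-\epsilon}\rceil$ further independent states. Let $\widehat S$ be the set of continuous variables that the algorithm returns. Reject the null if $|\widehat S|\le N_1$ and the sample second moment matrix of the further states, restricted to $\widehat S$, has an eigenvalue above $5$.

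Under the null, the usual bound on the norm of a Gaussian matrix shows that the largest eigenvalue is at most $4+o_P(1)$ whenever $|\widehat S|\le N_1$. Under the alternative, suppose that $\widehat S$ contains half of $S$. The normalized indicator of $\widehat S\cap S$ then has squared inner product at least $1/2$ with $v$. The variance in that direction is at least $\tau^{-2}/2-o(1)\ge8-o(1)$. The two errors sum to at most $1/4+o(1)$, again a contradiction.

**Step 5: proof of (iii).** Start from $\lfloor s^{2-\epsilon/2}\rfloor$ one-step trajectories of the original model. With probability $1-o(1)$, each action occurs at least $n$ times. Keep the first $n$ transitions with action $1$. Their initial states have the law required in (iii).

For each kept transition, independently with probability $1/2$, change the action to $0$ and replace the next state by that of an unused transition with action $0$. By (9), this replacement is an independent draw from $\mu$, as required. The result is a sample from the randomized experiment. Steps 3 and 4 now apply, with $\epsilon/2$ in place of $\epsilon$ in the choice of $k_1$ and $k_2$. ∎

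### C.4 Proof of Proposition 5

The data and query state occupy $N'\le4N$ time points. Let $\mathbb P_0$ be the null law and $\mathbb P_1$ the law in Lemma C.2(c) with uniform $S$. Condition both on regularity of $\mathcal O$, and fix $\mathcal O$.

We then observe $\Theta+\Gamma$, where $\Gamma$ is standard Gaussian. Here $\Theta=0$ under $\mathbb P_0$, and $\Theta=\tau^{-1}\zeta v^\top$ under $\mathbb P_1$. In such a model, the squared norm of the projection of the likelihood ratio on polynomials of degree at most $D$ is
$$
\sum_{j=0}^D\frac{\mathbb E\langle\Theta,\Theta'\rangle^j}{j!}, \tag{15}
$$
where $\Theta'$ is an independent copy of $\Theta$ (Kunisky et al., 2019).

We have $\langle\Theta,\Theta'\rangle=\langle\zeta,\zeta'\rangle I/(\tau^2s')$, where $I=|S\cap S'|$ is independent of $\langle\zeta,\zeta'\rangle$. Comparing the hypergeometric law with the binomial law gives
$$
\mathbb Ee^I\le\exp\{(e-1)s'^2/d'\}=1+o(1).
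$$

By Lemma C.2(b), $\langle\zeta,\zeta'\rangle$ is a sum of independent centered terms, one for each segment. Each is bounded by $K^2$ times the segment length. The sum is therefore sub-Gaussian with variance proxy $\varsigma^2\lesssim N\log^3s$. Its $j$th absolute moment is at most $(c'\varsigma^2j)^{j/2}$, for an absolute constant $c'$.

If $c'\varsigma^2D\le\tau^4s'^2$, then (15) is at most $\mathbb Ee^I=1+o(1)$, uniformly in $\mathcal O$. The first claim follows from the Cauchy–Schwarz inequality, applied conditionally and then over $\mathcal O$.

If $\varsigma^2\le2\tau^4s'$, then, since $I\le s'$, the full second moment of the likelihood ratio satisfies
$$
\mathbb Ee^{\langle\Theta,\Theta'\rangle}\le\mathbb E\exp\Big(\frac{\varsigma^2I^2}{2\tau^4s'^2}\Big)\le\mathbb Ee^I=1+o(1).
$$
This gives the claim for all $F$, so the two laws are at total variation $o(1)$. An estimator achieving Theorem 4(i) would distinguish them by the test in Step 3 of Section C.3. Hence no such estimator exists. ∎
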